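\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Dd}{\mathscr{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Gt}{\widetilde{\mathcal G}}
\newcommand{\vl}{\underline v}
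\newcommand{\avg}[1]{\frac{1}{|B_{#1}|}\int_{B_{#1}}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\title[The price of delayed information]{The price of delayed information for controlled diffusions and drift-controlled semi-martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the value lost when information reaches the controller with a delay $\delta$. For diffusions with controlled drift and volatility, any compact control set and deterministic data of class $C^2_b$, the loss is $O(\delta)$ under a weak non-degeneracy condition. If the controls must also be constant on intervals of length $\delta$, it is $O(\delta\log(1/\delta))$. Without non-degeneracy, both losses are $O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$, at almost every initial state. The general bound in the literature for piecewise constant controls, which needs only Lipschitz data, is $O(\delta^{1/4})$.

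The loss is also $O(\delta)$ for non-Markovian semi-martingales driven by a martingale random field, if the noise is uncontrolled, the data are smooth in the state and the control enters through deterministic terms. When maximizing sequences converge, we find the exact coefficient of $\delta$ in terms of the Hamiltonian. We apply this to trading in defaultable assets with quadratic costs.
\end{abstract}

\maketitle

\section{Introduction}

A control problem with delayed information can be approached by dynamic programming or by a maximum principle. The first leads to an equation in infinite dimensions \cite{SZ}. The second describes candidates for optimal controls under a given flow of information \cite{BO,Sj}. Neither says directly how much the missing information is worth. Here we answer this question for small delays.

As in Sjursen \cite{Sj}, the reward is
\begin{equation}\label{eq:J}
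J(x,u)=\E\Big[\int_0^T f_t(u_t,X_t)\,dt+g(X_T)\Big],
\end{equation}
and the state is driven by a martingale random field $\mu$,
\begin{equation}\label{eq:X}
X_t=x+\int_0^t b_s(u_s,X_s)\,ds+\int_0^t\!\int_\Zz\phi_s(z,u_s,X_{s-})\,\mu(ds,dz).
\end{equation}
Let $v(x)$ be the supremum of $J$ over controls based on a filtration $\FF$. Let $v_\delta(x)$ be the supremum when only $\Ff_{(t-\delta)^+}$ is known at time $t$, and $\vl_\delta(x)$ the supremum when the control must in addition be constant between multiples of $\delta$.

Our main result, Theorem \ref{thm:main}, concerns Brownian noise with controlled volatility. The data are deterministic and of class $C_b^2$, and the control set is any compact set. If every direction can be excited by the noise under some control value, then
\[
v-v_\delta\le C\delta,\qquad v-\vl_\delta\le C\delta\log(1/\delta)
\]
uniformly in $x$. With arbitrary degeneracy, both differences are $O(\delta^{1-\varepsilon})$ for almost every $x$, and in $L_1$ on bounded sets. We assume no concavity, no regularity of the value function, and not even that an optimal control exists. The order $\delta$ cannot be improved.

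Theorem \ref{thm:price} concerns a general $\mu$, a general $\FF$ and random data. Here the noise is uncontrolled and the control enters through smooth deterministic terms. The loss is again $O(\delta)$. If maximizing sequences converge, then $(v-v_\delta)/\delta$ tends to an It\^o--Tanaka correction of the maximized Hamiltonian. For full information and quadratic control costs this is a multiple of the variance of the martingale in the adjoint equation. So the non-anticipating derivative, which supplies the second adjoint process in \cite{Sj}, also measures the price of a delay.

\begin{remark}\label{rem:why}
We explain why a verification argument does not give Theorem \ref{thm:main}. The loss of a control is $\E\int_0^T\Gamma_t(u_t,X_t)\,dt$, where $\Gamma\ge0$ is the gap in the Bellman equation. During the delay the state moves by $\sqrt\delta$. If $\Gamma$ were of class $C^2$ in $x$ it would vanish quadratically at its zeros, and the loss would be $O(\delta)$. But $\Gamma$ contains the Hessian of the value function. Even for uniformly parabolic equations the Evans--Krylov theorem only makes this H\"older continuous, with a small exponent.

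We use instead that $\Gamma$ vanishes quadratically \emph{on average around an optimal path}. Indeed, a control that is optimal from $x$ loses $O(|y|^2)$ from $x+y$ whenever $v$ has a quadratic upper bound at $x$. The delayed controller simulates an optimally controlled copy of the system and repeats its decisions. We couple the two noises so that the true state stays within $O(\sqrt\delta)$ of the copy. A change of variables between the two stochastic flows then transfers the averaged bound to the true system.
\end{remark}

The cost of a delay has been studied in particular models: linear-quadratic control \cite{Kl}, Merton's problem \cite{RS}, and hedging and investment with Gaussian prices \cite{BD,Do1,Do2}. For general controlled diffusions the closest results concern piecewise constant controls without delay, whose value lies between $\vl_\delta$ and $v$. Krylov \cite{Kr99} proved the order $1/6$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $1/4$. They need only Lipschitz data, and their bounds are uniform in $x$ also in the degenerate case. To our knowledge, orders close to one have required a smooth value function or a special structure, such as convexity.

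Several tools have precedents. One-sided bounds on second derivatives give $L_1$ error estimates for first-order Hamilton--Jacobi equations \cite{LT} and estimates along optimal paths \cite{Ev}. Our coupling is a Kalman filter with a designed observation, close in spirit to stochastic localization \cite{El}. The rounding to piecewise constant controls adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. Theorem \ref{thm:price} rests on a shift of time, as does the classical proof that the Hamiltonian of an autonomous deterministic problem is constant.

Sections \ref{sec:field} and \ref{sec:problem} describe the noise and the problem. Uncontrolled noise is treated in Section \ref{sec:price} and controlled volatility in Section \ref{sec:vol}; these two sections are independent. Section \ref{sec:remark} discusses sharpness, and Section \ref{sec:default} contains the application.

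\section{The martingale random field}\label{sec:field}

We work on a complete probability space with a filtration $\GG=\{\Gg_t\}$ satisfying the usual conditions. Let $\mu$ be a martingale random field on $[0,T]\times\Zz$ in the sense of \cite{DE}, with conditional variance measure $\lambda_t(dz)\,dt$. We write $\|\psi\|_t^2=\int_\Zz|\psi(z)|^2\lambda_t(dz)$. For a predictable field $\psi$ with $\E\int_0^T\|\psi_t\|_t^2dt<\infty$, the integral $\int_0^t\int_\Zz\psi\,d\mu$ is a square integrable martingale with predictable variation $\int_0^t\|\psi_s\|_s^2ds$. Brownian motions and compensated Poisson or doubly stochastic Poisson measures are examples.

The \emph{non-anticipating derivative} of a square integrable random variable $\xi$ is the unique such field $\Dd\xi$ for which
\begin{equation}\label{eq:duality}
\E\Big[\xi\int_0^T\!\int_\Zz\psi\,d\mu\Big]=\E\int_0^T\!\int_\Zz(\Dd_{t,z}\xi)\,\psi_t(z)\,\lambda_t(dz)\,dt\qquad\text{for all }\psi.
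\end{equation}
It is the integrand in the Kunita--Watanabe decomposition of $\xi$. We do not assume a martingale representation property.

Below $B_r$ is the open ball of radius $r$ around $0\in\RR^d$, and $C$ is a constant that may change from line to line. Convergence in measure refers to $dt\times d\Prob$.

\section{Optimization problem}\label{sec:problem}

The state takes values in $\RR^d$ and the control in a compact subset $\UU$ of a Euclidean space. Let $\FF\subseteq\GG$ satisfy the usual conditions, and set $\Ff_t=\Ff_0$ and $\Gg_t=\Gg_0$ for $t<0$.

A \emph{control} is an $\FF$-predictable process with values in $\UU$. It is \emph{delayed} if $u_t=w_{t-\delta}$ for an $\FF$-predictable process $w$ on $[-\delta,T-\delta]$. It is a \emph{delayed step control} if on each interval $(k\delta,(k+1)\delta]$ it equals an $\Ff_{(k-1)\delta}$-measurable random variable. The suprema of \eqref{eq:J} over these three classes are $v\ge v_\delta\ge\vl_\delta$. We consider two sets of hypotheses.

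\begin{assumption}[Uncontrolled noise]\label{ass:A}
The field $\phi$ does not depend on $u$, and
\[
b_t(u,x)=b^0_t(x)+\beta(u,x),\qquad f_t(u,x)=f^0_t(x)+\ell(u,x).
\]
\begin{enumerate}
\item The functions $\beta,\ell$ are deterministic. They and their first two $x$-derivatives are bounded and uniformly continuous on $\UU\times\RR^d$.
\item The fields $b^0,\phi$ are predictable. They and their first $x$-derivatives are bounded and Lipschitz in $x$, uniformly in $(\omega,t)$. Here $\phi$ is measured in $\|\cdot\|_t$.
\item The field $f^0$ is predictable and $g$ is $\Gg_T$-measurable. Their gradients are Lipschitz in $x$, uniformly in $(\omega,t)$. Their values and gradients at $x=0$ are square integrable.
\end{enumerate}
\end{assumption}

Thus $b^0,\phi,f^0$ and $g$ are merely measurable in $(\omega,t)$. Time, and random factors driven by $\mu$, can enter $\beta$ and $\ell$ as coordinates of the state.

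\begin{assumption}[Controlled volatility]\label{ass:B}
The filtration $\FF=\GG$ is generated by a finite-dimensional Brownian motion $W$, and
\[
dX_t=b_t(u_t,X_t)\,dt+\sigma_t(u_t,X_t)\,dW_t.
\]
The functions $b,\sigma,f,g$ are deterministic and twice differentiable in $(t,x)\in\RR\times\RR^d$. They and these derivatives are continuous in $(t,u,x)$ and bounded by a constant $L$.
\end{assumption}

\section{The price of a delay with uncontrolled noise}\label{sec:price}

In this section Assumption \ref{ass:A} holds and $x$ is fixed. We write $J(u)$ for $J(x,u)$ and $X^u$ for the state.

Suppose $\hat u$ is an optimal control, with state $\hat X$. A hat on a coefficient means evaluation at $(\hat u,\hat X)$. The adjoint equation is
\begin{multline}\label{eq:adjoint}
p_t=\nabla g(\hat X_T)-(M_T-M_t)\\
+\int_t^T\Big(\partial_x\hat f_s+\partial_x\hat b_s^{\top}p_s+\int_\Zz\partial_x\hat\phi_s(z)^{\top}\kappa_s(z)\,\lambda_s(dz)\Big)ds,
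\end{multline}
where $M$ is a square integrable $\GG$-martingale, $M_0=0$ and $\kappa=\Dd M_T$. Since $\|\kappa_t\|_t^2dt\le d\langle M\rangle_t$, the usual contraction argument (as in \cite{EH}) gives a unique adapted c\`adl\`ag solution with $\E\sup_t|p_t|^2<\infty$.

The part of the Hamiltonian that depends on the control is
\[
h(a,x,p)=\ell(a,x)+\beta(a,x)\cdot p.
\]
Put $Y=(\hat X,p)$. For a $\GG$-predictable $\UU$-valued process $w$ define
\begin{multline}\label{eq:nonlinear}
\int_0^T h(w_t,dY_t)=\int_0^T\nabla h(w_t,Y_{t-})\cdot dY_t+\frac12\int_0^T\nabla^2h(w_t,Y_{t-}):d[Y]^c_t\\
+\sum_{0<t\le T}\big(h(w_t,Y_t)-h(w_t,Y_{t-})-\nabla h(w_t,Y_{t-})\cdot(Y_t-Y_{t-})\big),
\end{multline}
where the derivatives are taken in $(x,p)$. This is It\^o's formula with the control frozen. Finally let
\begin{equation}\label{eq:price}
\Ee=\sup_{a}\E\,h(a,Y_{T-})-\sup_{a_0}\E\,h(a_0,Y_0)-\E\int_0^Th(\hat u_t,dY_t).
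\end{equation}
The suprema are over $\UU$-valued random variables, where $a$ is $\Ff_t$-measurable for some $t<T$ and $a_0$ is $\Ff_0$-measurable.

\begin{theorem}\label{thm:price}
Let Assumption \ref{ass:A} hold and fix $x$.
\begin{enumerate}
\item We have $0\le v(x)-v_\delta(x)\le C\delta$.
\item If $\hat u$ is optimal, then $\limsup_{\delta\to0}(v(x)-v_\delta(x))/\delta\le\Ee$.
\item If moreover every maximizing sequence of controls converges to $\hat u$ in measure, then $v(x)-v_\delta(x)=\delta\,\Ee+o(\delta)$.
\end{enumerate}
\end{theorem}

We need three lemmas.

\begin{lemma}\label{lem:shift}
Let $w$ be $\UU$-valued and $\FF$-predictable on $[-\delta,T]$. Put $u_t=w_t$ and $u'_t=w_{t-\delta}$. Then
\[
\sup_t\|X^{u'}_t-X^u_t\|_{L_2}+|J(u')-J(u)|\le C\delta,
\]
where $C$ does not depend on $w$.
\end{lemma}

\begin{proof}
Write $X=X^u$, with $X_s=x$ for $s<0$. Let $\psi$ be $\beta$ or $\ell$, and put $D_s=\psi(w_{s-\delta},X_s)-\psi(w_{s-\delta},X_{s-\delta})$. By Taylor's formula,
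\[
\E|D_s|^2\le C\delta,\qquad|\E[D_s\mid\Gg_{s-\delta}]|\le C\delta.
\]
The variables $D_s-\E[D_s\mid\Gg_{s-\delta}]$ are orthogonal at times more than $\delta$ apart. Hence $\|\int_0^tD_s\,ds\|_{L_2}\le C\delta$. The integral of $\psi(w_{s-\delta},X_{s-\delta})-\psi(w_s,X_s)$ over $[0,t]$ telescopes and is at most $C\delta$ in norm. Therefore
\[
\Big\|\int_0^t\big(\psi(u'_s,X_s)-\psi(u_s,X_s)\big)ds\Big\|_{L_2}\le C\delta.
\]
With $\psi=\beta$, Gronwall's lemma gives the bound on the states. With $\psi=\ell$ we then get the bound on the rewards.
\end{proof}

\begin{lemma}\label{lem:expansion}
As $u,u'\to\hat u$ in measure,
\begin{multline*}
J(u')-J(u)=\E\int_0^T\big(h(u'_t,X^u_t,p_t)-h(u_t,X^u_t,p_t)\big)dt\\
+o\big(\sup_t\|X^{u'}_t-X^u_t\|_{L_2}\big).
\end{multline*}
\end{lemma}

\begin{proof}
Write $X=X^u$, $X'=X^{u'}$ and $Z=X'-X$. Both $\sup_t|X_t-\hat X_t|$ and $\sup_t|X'_t-\hat X_t|$ tend to $0$ in $L_2$. By the mean value theorem,
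\begin{align*}
b_t(u'_t,X'_t)-b_t(u_t,X_t)&=\beta(u'_t,X_t)-\beta(u_t,X_t)+\partial_x\hat b_tZ_t+R^1_t,\\
\phi_t(\cdot,X'_t)-\phi_t(\cdot,X_t)&=\partial_x\hat\phi_tZ_t+R^2_t.
\end{align*}
Here $|R^1_t|+\|R^2_t\|_t\le\epsilon_t|Z_t|$, where $\epsilon$ is bounded and tends to $0$ in measure. The analogous expansions of $f$ and $g$ have remainders that are $o(\sup_t\|Z_t\|_{L_2})$ in $L_1$.

Now compute $\E[p_T\cdot Z_T]$ by the product rule, using \eqref{eq:duality} and \eqref{eq:adjoint}. The terms linear in $Z$ cancel against the one from $f$. The contribution of $R^1$ and $R^2$ is at most $\E\int_0^T(|p_t|+\|\kappa_t\|_t)\epsilon_t|Z_t|\,dt$. This is $o(\sup_t\|Z_t\|_{L_2})$ by the Cauchy--Schwarz inequality and dominated convergence.
\end{proof}

\begin{lemma}\label{lem:limit}
As $w,u\to\hat u$ in measure and $\delta\to0$,
\[
I_\delta(w,u):=\frac1\delta\,\E\int_0^{T-\delta}\big(h(w_t,X^u_{t+\delta},p_{t+\delta})-h(w_t,X^u_t,p_t)\big)dt
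\]
converges to $\E\int_0^Th(\hat u_t,dY_t)$.
\end{lemma}

\begin{proof}
Write $X=X^u$ and $\E_t=\E[\,\cdot\mid\Gg_t]$, and let $\Delta$ denote increments over $[t,t+\delta]$. Define $e_t\ge0$ and $m_t$ by
\begin{align*}
e_t^2&=\frac1\delta\,\E_t\int_t^{t+\delta}\big(|b_s(u_s,X_s)-\hat b_s|^2+\|\phi_s(\cdot,X_s)-\hat\phi_s\|_s^2\big)ds,\\
m_t&=1+|p_t|+\delta^{-1}|\E_t\Delta p|+\big(\delta^{-1}\E_t|\Delta p|^2\big)^{1/2}.
\end{align*}
Uniformly in $\delta$, the process $m$ is bounded in $L_2(dt\times d\Prob)$, and $e\to0$ in that space as $u\to\hat u$. Also
\[
|\E_t(\Delta X-\Delta\hat X)|\le\delta e_t,\qquad\E_t|\Delta X-\Delta\hat X|^2\le C\delta e_t^2,
\]
and $|\E_t\Delta X|+\E_t|\Delta X|^2\le C\delta$ for every control.

We decompose
\begin{multline}\label{eq:taylor}
h(a,x+\xi,p+\pi)-h(a,x,p)=\partial_xh(a,x,p)\cdot\xi+\beta(a,x)\cdot\pi\\
+q(a,x,p,\xi)+\big(\beta(a,x+\xi)-\beta(a,x)\big)\cdot\pi,
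\end{multline}
where $q$ is the first-order Taylor remainder in $x$. Let $\varpi$ be a bounded modulus of continuity for $\beta$, $\ell$ and their first two $x$-derivatives. Moving $(a,x)$ a distance $\rho$ changes $q$ by at most $C(1+|p|)\varpi(\rho)|\xi|^2$. Replacing $\xi$ by $\xi'$ changes it by at most $C(1+|p|)(|\xi|+|\xi'|)|\xi-\xi'|$. For the last term of \eqref{eq:taylor} the corresponding bounds are $C\varpi(\rho)|\xi||\pi|$ and $C|\xi-\xi'||\pi|$. Applying $\E_t$ to each of the four terms, we get
\begin{equation}\label{eq:equi}
|I_\delta(w,u)-I_\delta(\hat u,\hat u)|\le C\,\E\int_0^{T-\delta}m_t\big(e_t+\varpi(|w_t-\hat u_t|+|X_t-\hat X_t|)\big)dt.
\end{equation}
This tends to $0$, uniformly in $\delta$, as $w,u\to\hat u$.

Next let $w=\sum_ia_i\ind_{(t_i,t_{i+1}]}$ be a simple predictable process. By \eqref{eq:taylor}, $s\mapsto\E\,h(a_i,Y_s)$ is continuous on $[t_i,T]$. By telescoping and It\^o's formula,
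\[
\lim_{\delta\to0}I_\delta(w,\hat u)=\sum_i\E\big[h(a_i,Y_{t_{i+1}})-h(a_i,Y_{t_i})\big]=\E\int_0^Th(w_t,dY_t).
\]

It remains to see that the right side is continuous at $w=\hat u$, for then we can approximate $\hat u$ by simple processes and use \eqref{eq:equi}. The integrals in \eqref{eq:nonlinear} against the martingale part of $Y$ have mean zero, by Davis' inequality. Put $\varpi_t=\varpi(|w_t-\hat u_t|)$. Since $d\langle\hat X\rangle\le C\,dt$, the Kunita--Watanabe inequality shows that the expectations of the other terms for $w$ and $\hat u$ differ by at most $C(\E\int_0^T\varpi_t^2\,dt)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Part (i) follows from Lemma \ref{lem:shift}.

Let $w,u,u'$ be as in that lemma and depend on $\delta$. Suppose $u\to\hat u$ in measure as $\delta\to0$. Then $u'\to\hat u$ too, by continuity of translations. Apply Lemma \ref{lem:expansion}, shift time by $\delta$ in the term containing $u'$, and use Lemma \ref{lem:limit}. Two integrals remain, over $[0,\delta]$ and $[T-\delta,T]$. In these we may replace $(X^u_t,p_t)$ by $Y_0$ and $Y_{T-}$, respectively, at a cost $o(\delta)$. Thus
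\begin{multline}\label{eq:balance}
J(u)-J(u')=\E\int_{T-\delta}^Th(w_t,Y_{T-})\,dt-\E\int_{-\delta}^0h(w_t,Y_0)\,dt\\
-\delta\,\E\int_0^Th(\hat u_t,dY_t)+o(\delta).
\end{multline}

For (ii), take $w=\hat u$ on $(0,T]$. On $[-\delta,0]$ let $w$ attain the second supremum in \eqref{eq:price} up to $o(1)$. Then $v-v_\delta\le J(u)-J(u')\le\delta\Ee+o(\delta)$.

For (iii), take a delayed control $u'$ with $J(u')\ge v_\delta-\delta^2$. It defines $w$ on $[-\delta,T-\delta]$. On $(T-\delta,T]$ let $w$ be an $\Ff_{T-\delta}$-measurable variable that attains the first supremum in \eqref{eq:price} up to $o(1)$. By (i) and Lemma \ref{lem:shift} we have $J(u)\ge v-C\delta$, so $u\to\hat u$. Now \eqref{eq:balance} gives
\[
v-v_\delta\ge J(u)-J(u')-\delta^2\ge\delta\Ee+o(\delta).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:examples}
In the setting of Theorem \ref{thm:price}(iii), let $\FF=\GG$ and $\beta(u,x)=Bu$ for a constant matrix $B$.
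\begin{enumerate}
\item If $\ell=-\frac c2|u|^2$ with $c>0$, and $B^\top p/c$ takes values in $\UU$, then $\Ee=\frac1{2c}\E|B^\top M_{T-}|^2$.
\item If $\ell=0$, $\UU=[-1,1]$, and $B^\top p$ is continuous and non-zero $dt\times d\Prob$-a.e., then $\Ee$ is the expected local time of $B^\top p$ at $0$ up to time $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{lem:expansion}, applied to $\hat u$ and its spike variations, shows that $\hat u_t$ maximizes $h(\cdot,Y_t)$ a.e. So $\hat u_t=B^\top p_{t-}/c$ in (i), and $\hat u_t=\operatorname{sign}(B^\top p_t)$ in (ii). Here $\int h(\hat u_t,dY_t)=\int\hat u_t\cdot B^\top dp_t$, and a jump of $p$ at $T$ does not contribute to its expectation. Apply It\^o's formula and Tanaka's formula, respectively.
\end{proof}

\section{Controlled volatility}\label{sec:vol}

We call the noise \emph{weakly non-degenerate} if for some $c_0>0$
\begin{equation}\label{eq:nondeg}
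\max_{a\in\UU}|\sigma_t(a,x)^\top\xi|\ge c_0|\xi|\qquad\text{for all }t,x,\xi.
\end{equation}
This allows every single matrix $\sigma_t(a,x)\sigma_t(a,x)^\top$ to be singular.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:B} hold.
\begin{enumerate}
\item If \eqref{eq:nondeg} holds, then for all $x\in\RR^d$ and $0<\delta\le1/2$
\[
0\le v(x)-v_\delta(x)\le C\delta,\qquad0\le v(x)-\vl_\delta(x)\le C\delta\log(1/\delta).
\]
The constant depends only on $L$, $T$, $c_0$ and the dimensions.
\item Without \eqref{eq:nondeg}, for every $\varepsilon>0$ we have $v(x)-\vl_\delta(x)=O(\delta^{1-\varepsilon})$ at each $x$ where
\begin{equation}\label{eq:regular}
\limsup_{y\to0}\frac{v(x+y)+v(x-y)-2v(x)}{|y|^2}<\infty.
\end{equation}
Almost every $x$ satisfies \eqref{eq:regular}. Moreover, $\int_Q(v-\vl_\delta)\,dx=O(\delta^{1-\varepsilon})$ for every bounded Borel set $Q$.
\end{enumerate}
\end{theorem}

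We may assume that $\delta$ is small. Constants depend only on $L$, $T$, the dimensions and any indicated parameter. They depend also on $c_0$ where \eqref{eq:nondeg} is assumed.

\subsection*{The rate of loss}

Add $\sqrt\nu\,dW'$ to the state equation, where $0<\nu\le1$ and $W'$ is an independent $d$-dimensional Brownian motion, and mollify $g$. For $\nu=0$, observing $W'$ does not change $v$, $v_\delta$ or $\vl_\delta$, by Fubini's theorem. So the three values of the modified problem converge uniformly to the original ones as the modification is removed. We work with the modified problem and keep the notation. No constant below depends on the modification.

The Bellman equation is now uniformly parabolic. It has a solution $V\in C^{1,2}_b$, which is the value function \cite[Theorem IV.4.2 and Section IV.7]{FS}. Thus $V(0,\cdot)=v$, and
\[
\Gamma_t(a,x):=-\partial_tV-b_t(a,x)\cdot\nabla V-\tfrac12\operatorname{tr}\big(\sigma_t\sigma_t^\top(a,x)\nabla^2V\big)-f_t(a,x)\ge0.
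\]
By It\^o's formula, every control satisfies
\begin{equation}\label{eq:loss}
v(x)-J(x,u)=\E\int_0^T\Gamma_t(u_t,X_t)\,dt.
\end{equation}

For $\theta\in[0,1]$, the \emph{$\theta$-shifted problem} has coefficients $b_{t+\theta},\sigma_{t+\theta},f_{t+\theta}$ and horizon $T-\theta$. Fix a control. Let $J_s^\theta(\xi)$ be its conditional expected reward in this problem, given the past at time $s$, when the state starts from $\xi$ at time $s$. For $\xi$ and $y$ known at time $s$, the standard moment estimates for first and second differences of solutions give
\begin{equation}\label{eq:standard}
\begin{gathered}
|J^0_s(\xi+y)-J^0_s(\xi)|\le C|y|,\qquad|J_s^\theta(\xi)-J^0_s(\xi)|\le C\theta,\\
|J^0_s(\xi+y)+J^0_s(\xi-y)-2J^0_s(\xi)|\le C|y|^2.
\end{gathered}
\end{equation}
For the second bound one also applies It\^o's formula to $g$ on $[T-\theta,T]$.

Taking suprema over controls, we get $|\partial_tV|+|\nabla V|\le C$ and $\nabla^2V\ge-CI$. Therefore
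\begin{equation}\label{eq:bounded}
0\le\Gamma\le C.
\end{equation}
Since $\Gamma\ge0$, we also have $\operatorname{tr}(\sigma_t\sigma_t^\top(a,x)(\nabla^2V+CI))\le C'$ for every $a$. Apply \eqref{eq:nondeg} to the top eigenvector of the non-negative matrix $\nabla^2V+CI$. This gives
\begin{equation}\label{eq:C11}
|\nabla^2V|\le C\qquad\text{under \eqref{eq:nondeg}}.
\end{equation}

Fix $x$ from now on, and put
\[
D_x(\rho)=\avg{\rho}v(x+y)\,dy-v(x)+C_1\rho^2.
\]
By semiconvexity we can choose $C_1$ so that $D_x(\rho)\ge\rho^2$.

We use the following fact on stochastic flows \cite[Section 4.6]{Ku}, with time as an extra state variable. For any control, let $X^{y,\theta}$ be the state of the $\theta$-shifted problem started from $x+y$. It has a version that is $C^1$ in $(y,\theta)$ and a diffeomorphism of $\RR^d$ in $y$. Moreover,
\begin{equation}\label{eq:flow}
K=1+\sup_{s\le T,\,|y|\le1,\,\theta\le1}\big(|\nabla_{y,\theta}X_s^{y,\theta}|+|(\nabla_yX_s^{y,\theta})^{-1}|\big)
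\end{equation}
satisfies $\|K\|_{L_p}\le C_p$ for all $p<\infty$. The moment bound follows from Kolmogorov's criterion, applied to the linear equations for the Jacobian and its inverse. It is uniform in the control.

\subsection*{The simulated system}

Let $\Wt$ be a Brownian motion and $\zeta$ an independent sequence of independent uniform random variables. Let $\Gt_t$ be generated by $\zeta$ and $\Wt|_{[0,t]}$. We call the system driven by $\Wt$ the simulated system. It will be coupled with $W$ in Lemma \ref{lem:coupling}.

Step controls are dense. So we can choose an integer $n\ge1/\delta$ and a control $w$ for the simulated system with the following properties. Its reward from $x$ is at least $v(x)-\delta^2$. With $\tau=\delta/n$ and $t_j=j\tau$, it equals a function $w^j$ of $\Wt|_{[0,t_j]}$ on $(t_j,t_{j+1}]$. Where convenient we continue all processes beyond $T$.

Let $\Xt^{y,\theta}$ be the state of the $\theta$-shifted problem with noise $\Wt$, control $w$ and initial point $x+y$. Put $\Xt=\Xt^{0,0}$ and
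\[
N(y,\theta)=\int_0^{T-\theta}\Gamma_{s+\theta}(w_s,\Xt_s^{y,\theta})\,ds.
\]

\begin{lemma}\label{lem:neighbours}
For $0\le\theta\le3\delta$ and $\rho^2\ge\delta$,
\begin{equation}\label{eq:N1}
\avg{\rho}\E N(y,\theta)\,dy\le CD_x(\rho).
\end{equation}
Under \eqref{eq:nondeg} we also have
\begin{equation}\label{eq:N2}
\|N(y,\theta)\|_{L_2}\le C(|y|^2+\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_s$ be the conditional expectation, given $\Gt_s$, of the part of $N(y,\theta)$ after time $s$. Put $\Lambda_s(\xi)=V(s,\xi)-J_s^0(\xi)\ge0$, where $J^0_s$ refers to $w$. By It\^o's formula and \eqref{eq:standard},
\[
\Pi_s=V(s+\theta,\Xt^{y,\theta}_s)-J_s^\theta(\Xt_s^{y,\theta})\le\Lambda_s(\Xt_s^{y,\theta})+C\delta.
\]
Take $s=0$. The mean of $J_0^0(x+y)$ over $y\in B_\rho$ is at least $v(x)-\delta^2-C\rho^2$. This proves \eqref{eq:N1}.

Now assume \eqref{eq:nondeg}. By \eqref{eq:standard}, \eqref{eq:C11} and $\Lambda_s\ge0$,
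\[
\Lambda_s(\xi+y')\le\Lambda_s(\xi+y')+\Lambda_s(\xi-y')\le2\Lambda_s(\xi)+C|y'|^2.
\]
Also $\Lambda_s(\Xt_s)\le\E[N(0,0)\mid\Gt_s]$. Hence $\Pi_s\le\Pi^*$, where
\[
\Pi^*=2\sup_s\E[N(0,0)\mid\Gt_s]+C\sup_s|\Xt_s^{y,\theta}-\Xt_s|^2+C\delta.
\]
The variable $N(0,0)$ is bounded and has mean at most $\delta^2$, so its $L_2$-norm is at most $C\delta$. By Doob's inequality and the usual stability estimate, $\|\Pi^*\|_{L_2}\le C(|y|^2+\delta)$. Finally
\[
\E N(y,\theta)^2=2\,\E\int_0^{T-\theta}\Pi_s\,\Gamma_{s+\theta}(w_s,\Xt_s^{y,\theta})\,ds\le2\|\Pi^*\|_{L_2}\|N(y,\theta)\|_{L_2}.\qedhere
\]
\end{proof}

\subsection*{Repeating the simulated decisions}

Put
\[
b^j=b_{t_j}(w^j,\Xt_{t_j}),\qquad\sigma^j=\sigma_{t_j}(w^j,\Xt_{t_j}),\qquad c^j=\big(b^j,\sigma^j(\sigma^j)^\top\big)\in\RR^q,
\]
where $q=d+d^2$. Let $L_1$ bound all $|c^j|$. On $(t_j,t_{j+1}]$ the true system will repeat an earlier decision, with index $s(j)$. There we write
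\[
u_t=w^{s(j)},\qquad\theta_t=t_j-t_{s(j)},
\]
so that $u_t=w_{t-\theta_t}$. We use two rules for $s(j)$.

\emph{Rule 1.} Take $s(j)=(j-n)^+$.

\emph{Rule 2.} Divide the indices into blocks $\mathcal B_k=\{kn,\dots,(k+1)n-1\}$. For $i\in\mathcal B_k$ put
\[
e_i=\frac1{2L_1}\Big(c^i-\frac1n\sum_{j\in\mathcal B_k}c^j\Big).
\]
Then $|e_i|\le1$, and the $e_i$ sum to zero over each block. Let $A=16q\log(1/\delta)$ and $S_0=0$, and put $s(j)=0$ on $\mathcal B_0\cup\mathcal B_1$. For $k=0,1,\dots$ proceed as follows.
\begin{itemize}
\item If $|S_k|\le A$, use $\zeta_k$ to draw $i_k\in\mathcal B_k$, giving $i$ the probability $(1-S_k\cdot e_i/A)/n\in[0,2/n]$. Put $s(j)=i_k$ on $\mathcal B_{k+2}$ and $S_{k+1}=S_k+e_{i_k}$.
\item If $|S_k|>A$, say that the rule has \emph{failed}. Put $s(j)=j-2n$ on $\mathcal B_{k+2}$ and $S_{k+1}=S_k$.
\end{itemize}

Under both rules $\theta_t\le3\delta$, and $\theta_t\ge\delta$ for $t>2\delta$. Both $s(j)$ and $w^{s(j)}$ are $\Gt_{(t_j-\delta)^+}$-measurable. Under Rule 2 we have $|S_k|\le A+1$ and
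\[
\tau\sum_{j\in\mathcal B_{k+2}}(c^{s(j)}-c^{j-2n})=2L_1\delta\,(S_{k+1}-S_k).
\]
By telescoping, under either rule,
\begin{equation}\label{eq:discrepancy}
\Big|\tau\sum_{j<m}(c^{s(j)}-c^j)\Big|\le r^2\qquad\text{for all }m.
\end{equation}
Here $r^2=C_2\delta$ under Rule 1 and $r^2=C_2\delta\log(1/\delta)$ under Rule 2, with a constant $C_2\ge1$. We may assume $r<1$.

\begin{lemma}\label{lem:rules}
Rule 2 fails before time $T$ with probability at most $C\delta$. Under either rule, \eqref{eq:N1} and \eqref{eq:N2} remain true, with the same hypotheses, when $N(y,\theta)$ is replaced by
\[
\Nn(y)=\int_{2\delta}^T\Gamma_t\big(u_t,\Xt^{y,\theta_t}_{t-\theta_t}\big)\,dt.
\]
\end{lemma}

\begin{proof}
Condition on $\Wt$, so that the vectors $e_i$ are fixed. Let $Q_k=(nA)^{-1}\sum_{i\in\mathcal B_k}e_ie_i^\top$, so that $0\le Q_k\le I$. Before failure, $e_{i_k}$ has conditional mean $-Q_kS_k$ given the earlier draws. Thus
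\[
S_{k+1}=(I-Q_k)S_k+\xi_k,
\]
where $\xi_k$ is a martingale difference with $|\xi_k|\le2$. The conditional variance of $z\cdot\xi_k$ is at most $2A\,z^\top Q_kz$. Define $S'$ by the same recursion, with $\xi_k=0$ after failure. It agrees with $S$ up to and including the first $k$ with $|S_k|>A$.

Fix $m$ and a unit vector $z$. Put $z_{m-1}=z$ and $z_{k-1}=(I-Q_k)z_k$. Then $z\cdot S'_m=\sum_{k<m}z_k\cdot\xi_k$. Since $|z_{k-1}|^2\le|z_k|^2-z_k^\top Q_kz_k$, the conditional variances sum to at most $2A$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E\exp(\alpha z\cdot S_m')\le\exp(2\alpha^2A)$ for $0\le\alpha\le1/2$. The choice $\alpha=1/(4\sqrt q)$ gives
\[
\Prob(z\cdot S'_m>A/\sqrt q)\le e^{-A/(8q)}=\delta^2.
\]
A union bound over $m\le T/\delta+1$ and the $2q$ signed coordinate vectors proves the first claim.

Under Rule 1 we have $\Nn(y)\le N(y,\delta)$. Under Rule 2, the blocks after failure contribute at most $N(y,2\delta)$. Let $F_k(i)\in[0,C\delta]$ be the contribution of the block $\mathcal B_{k+2}$ if $i_k=i$. It depends only on $\Wt$. For $j\in\mathcal B_{k+2}$ and $i\in\mathcal B_k$ we have $n<j-i<3n$. Grouping the terms according to $l=j-i$ gives
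\[
\frac1n\sum_k\sum_{i\in\mathcal B_k}F_k(i)\le\bar N:=\frac1n\sum_{n<l<3n}N(y,l\tau).
\]
Let $F=\sum_kF_k(i_k)$, summed over the draws that take place. Each outcome of a draw has conditional probability at most $2/n$. Therefore
\[
\E[F\mid\Wt]\le2\bar N,\qquad\E[F^2\mid\Wt]\le C\delta\bar N+4\bar N^2.
\]
Now apply Lemma \ref{lem:neighbours} to each term of $\bar N$.
\end{proof}

\subsection*{Coupling the noises}

The choice $\Wt=W$ would not do, since the difference of the two stochastic integrals would grow whenever $u\ne w$. We use instead that their accumulated covariances almost agree, by \eqref{eq:discrepancy}. Let $\Delta_j$ denote the increment over $[t_j,t_{j+1}]$.

\begin{lemma}\label{lem:coupling}
One can construct $(\Wt,\zeta)$ and a random vector $\eta_0$ from $W$ and an independent random element $\Theta$, with the following properties.
\begin{enumerate}
\item The pair $(\zeta,\Wt|_{[0,t_j]})$ is a function of $\Theta$ and $W|_{[0,t_j]}$.
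\item Conditionally on $\Gt_{t_m}$, the vector
\[
\eta_m=\eta_0+\sum_{j<m}\big(\sigma^{s(j)}\Delta_jW-\sigma^j\Delta_j\Wt\big)
\]
is centred Gaussian with covariance at most $3r^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ consist of the following independent objects: $\zeta$, a vector $\eta_0\sim N(0,2r^2I)$, standard normal vectors $\gamma_j$, and a Brownian bridge for each interval $[t_j,t_{j+1}]$. Put
\[
\Sigma_m=2r^2I+\tau\sum_{j<m}\big(\sigma^{s(j)}(\sigma^{s(j)})^\top-\sigma^j(\sigma^j)^\top\big).
\]
By \eqref{eq:discrepancy}, $r^2I\le\Sigma_m\le3r^2I$.

Suppose $\Wt$ has been constructed on $[0,t_j]$ as a Brownian motion independent of $\zeta$, and that $\eta_j\sim N(0,\Sigma_j)$ given $\Gt_{t_j}$. The matrices $\sigma=\sigma^j$ and $\sigma^{s(j)}$ are $\Gt_{t_j}$-measurable. Given $\Gt_{t_j}$, the vector $\eta^+=\eta_j+\sigma^{s(j)}\Delta_jW$ is centred Gaussian with covariance $P=\Sigma_{j+1}+\tau\sigma\sigma^\top$. Since $P\ge\tau\sigma\sigma^\top$, we have $\tau\sigma^\top P^{-1}\sigma\le I$. So we can define
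\[
\Delta_j\Wt=\tau\sigma^\top P^{-1}\eta^++\big(\tau I-\tau^2\sigma^\top P^{-1}\sigma\big)^{1/2}\gamma_j,
\]
and fill in the path with the bridge.

Given $\Gt_{t_j}$, the pair $(\eta^+,\Delta_j\Wt)$ is centred Gaussian, with $\operatorname{Cov}(\Delta_j\Wt)=\tau I$ and $\operatorname{Cov}(\eta^+,\Delta_j\Wt)=\tau\sigma$. So the new piece of $\Wt$ is Brownian and independent of $\Gt_{t_j}$. The vector $\eta_{j+1}=\eta^+-\sigma\Delta_j\Wt$ is conditionally independent of this piece, and has covariance $P-\tau\sigma\sigma^\top=\Sigma_{j+1}$. This completes the induction.
\end{proof}

For each value of $\Theta$, the process $u$ is now a delayed control for $W$. Under Rule 2 it becomes a delayed step control if we replace it by a constant after failure. By Lemma \ref{lem:rules} this changes the reward by at most $C\delta$. Hence, by Fubini's theorem,
\begin{equation}\label{eq:admissible}
J(x,u)\le v_\delta(x)\ \text{ (Rule 1)},\qquad J(x,u)\le\vl_\delta(x)+C\delta\ \text{ (Rule 2)}.
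\end{equation}
Let $X^y$ be the true state, with noise $W$, control $u$ and initial point $x+y$. The control $u$ is the same for all $y$.

\begin{lemma}\label{lem:tracking}
For $2\delta<t\le T$,
\[
\big|X^0_t-\Xt^{0,\theta_t}_{t-\theta_t}\big|\le r\,(K_1+\chi_t),
\]
where $\|K_1\|_{L_p}\le C_p$ and $\E[\chi_t^p\mid\Gt_{t-\delta}]\le C_p$ for all $p<\infty$.
\end{lemma}

\begin{proof}
On $(t_j,t_{j+1}]$ write $b'_t=b^{s(j)}$, $\sigma'_t=\sigma^{s(j)}$ and $\bar\eta_t=\eta_j$. Then
\begin{multline}\label{eq:difference}
X^0_t-\Xt_t=\int_0^t\big(b_s(u_s,X^0_s)-b'_s\big)ds\\
+\int_0^t\big(\sigma_s(u_s,X^0_s)-\sigma'_s\big)dW_s+\bar\eta_t+\epsilon_t.
\end{multline}
The remainder $\epsilon$ has four parts, and the supremum of each has $L_p$-norm at most $C_pr$:
\begin{itemize}
\item the vector $-\eta_0$;
\item the sum $\tau\sum(b^{s(j)}-b^j)$, which is bounded by \eqref{eq:discrepancy};
\item the error from freezing the coefficients of $\Xt$ on each step, which is of order $\sqrt\tau$;
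\item the terms from the last, incomplete step, whose supremum is of order at most $\tau^{1/4}\le\sqrt\delta$.
\end{itemize}

The integrands in \eqref{eq:difference} are adapted to the filtration of $(\Theta,W)$. They are bounded by
\[
C\Big(|X^0_s-\Xt_s|+\sup_{(s-4\delta)^+\le s'\le s}|\Xt_s-\Xt_{s'}|+\delta\Big).
\]
The Burkholder--Davis--Gundy inequality, Lemma \ref{lem:coupling} and Gronwall's lemma give $\|X^0_t-\Xt_t\|_{L_p}\le C_pr$ for each $t$. Inserting this in \eqref{eq:difference} again, we get
\[
\big\|\sup_t|X^0_t-\Xt_t-\bar\eta_t|\big\|_{L_p}\le C_pr.
\]

Next, $|\Xt_s^{0,\theta}-\Xt_s|\le3\delta K$ for $\theta\le3\delta$, by \eqref{eq:flow}. The quantity $\sup_{t>2\delta}|\Xt_{t-\delta}-\Xt_{t-\theta_t}|$ vanishes under Rule 1. Under Rule 2 its $L_p$-norm is at most $C_p\sqrt{\delta\log(1/\delta)}\le C_pr$, by the exponential martingale inequality and a union bound over intervals of length $\delta$. We collect these terms in $rK_1$ and put
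\[
\chi_t=\big(|\bar\eta_t|+|\Xt_t-\Xt_{t-\delta}|\big)/r.
\]
For $t\in(t_j,t_{j+1}]$ we have $t-\delta\le t_j$. So Lemma \ref{lem:coupling}(ii) and the boundedness of $b$ and $\sigma$ give the conditional bound on $\chi_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $v$ is semiconvex, and $J(\cdot,u)$ is semiconcave by \eqref{eq:standard}, formulas \eqref{eq:loss} and \eqref{eq:bounded} give
\begin{equation}\label{eq:average}
v(x)-J(x,u)\le Cr^2+\E\int_{2\delta}^T\avg{r}\Gamma_t(u_t,X_t^y)\,dy\,dt.
\end{equation}

Fix $(\omega,t)$ and consider the diffeomorphisms $\Phi(y)=X_t^y$ and $\widetilde\Phi(y)=\Xt^{y,\theta_t}_{t-\theta_t}$. Let $K$ be the larger of the variables \eqref{eq:flow} for the two systems, and put
\[
R_t=K(K+K_1+\chi_t).
\]
By Lemma \ref{lem:tracking}, $\Phi(B_r)$ lies in the ball of radius $R_tr/K$ around $\widetilde\Phi(0)$. If $R_tr\le1$, this ball lies in $\widetilde\Phi(B_{R_tr})$. Indeed, $\widetilde\Phi^{-1}$ maps a unit speed segment from $\widetilde\Phi(0)$ to a curve whose speed is at most $K$ while it is in $B_1$. We change variables twice and use $\Gamma\ge0$ and $K^{2d}\le R_t^d$. On $\{R_tr\le1\}$ this gives
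\begin{equation}\label{eq:transfer}
\int_{B_r}\Gamma_t(u_t,X_t^y)\,dy\le R_t^d\int_{B_{R_tr}}\Gamma_t\big(u_t,\Xt^{y,\theta_t}_{t-\theta_t}\big)\,dy.
\end{equation}

Fix $\gamma\in(0,1)$. All moments of $R_t$ are bounded uniformly in $t$ and $\delta$, so $\Prob(R_t>r^{-\gamma})\le C_\gamma r^2$. By \eqref{eq:bounded}, this event contributes at most $C_\gamma r^2$ to \eqref{eq:average}. Outside it \eqref{eq:transfer} applies.

\emph{Part (i).} Take $\gamma=1/2$ and $m=2d+3$. We have
\[
R_t^d\,\ind_{\{|y|<R_tr\}}\le CR_t^m(1+|y|/r)^{-d-3}.
\]
The integrand on the right of \eqref{eq:transfer} is $\Gt_{t-\delta}$-measurable for each $y$. With $K_2=K(K+K_1)$ we have $R_t\le K_2(1+\chi_t)$, and so
\[
\E[R_t^m\mid\Gt_{t-\delta}]\le M^*:=C\sup_s\E[K_2^{2m}\mid\Gt_s]^{1/2}.
\]
Doob's inequality gives $\|M^*\|_{L_2}\le C$. By Lemma \ref{lem:rules},
\begin{align*}
v(x)-J(x,u)&\le Cr^2+Cr^{-d}\int_{B_1}(1+|y|/r)^{-d-3}\,\E[M^*\Nn(y)]\,dy\\
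&\le Cr^2+Cr^{-d}\int_{\RR^d}(1+|y|/r)^{-d-3}(|y|^2+\delta)\,dy\le Cr^2.
\end{align*}
By \eqref{eq:admissible}, Rules 1 and 2 give the two bounds in (i). They persist when the modification of the problem is removed.

\emph{Part (ii).} Use Rule 2 and put $\rho=r^{1-\gamma}$. Replacing $R_t$ by $r^{-\gamma}$ in \eqref{eq:transfer}, we get
\[
v(x)-J(x,u)\le C_\gamma r^2+r^{-2d\gamma}\avg{\rho}\E\Nn(y)\,dy.
\]
Lemma \ref{lem:rules} and \eqref{eq:admissible} then give, for every $x$,
\begin{equation}\label{eq:degenerate}
v(x)-\vl_\delta(x)\le C_\gamma r^{-2d\gamma}D_x(\rho).
\end{equation}
Both sides converge when the modification is removed, so \eqref{eq:degenerate} holds for the original problem.

Under \eqref{eq:regular} we have $D_x(\rho)=O(\rho^2)$. The right side of \eqref{eq:degenerate} is then $O(r^{2-(2d+2)\gamma})$, which is $O(\delta^{1-\varepsilon})$ for small $\gamma$. Since $v$ is semiconvex, \eqref{eq:regular} holds almost everywhere by Alexandrov's theorem.

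Finally take a smooth compactly supported function $\psi\ge\ind_Q$. Moving the average from $v$ to $\psi$ shows that $\int\psi(x)D_x(\rho)\,dx=O(\rho^2)$. As $D_x\ge0$, the $L_1$-bound follows from \eqref{eq:degenerate}.
\end{proof}

\section{A remark on the sharpness of the results}\label{sec:remark}

The order $\delta$ is attained. Let $dX=u\,dt+dW$ in one dimension, with $f=-u^2/2$ and $\UU=[-1,1]$. Let $g\in C_b^2$ be non-constant, with $|g'|\le1$ and $T\sup|g''|<1$. Assumptions \ref{ass:A} and \ref{ass:B} and condition \eqref{eq:nondeg} all hold. The functional $J$ is strongly concave in $u$, so maximizing sequences converge. Corollary \ref{cor:examples} gives
\[
v-\vl_\delta\ge v-v_\delta=\tfrac\delta2\operatorname{Var}\big(g'(\hat X_T)\big)+o(\delta).
\]
The variance is positive, because the law of $\hat X_T$ has full support.

The two theorems cannot be merged: with controlled noise and merely measurable random data there is no rate. Let $T=1$, $\UU=[-1,1]$ and $X_t=\int_0^tu_s\,dW_s$. Take any numbers $0<\delta_k\le2^{-k}$, $k\ge1$, and put
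\[
\hat u_t=\operatorname{sign}(W_t-W_{t-\delta_k})\ \text{ on }(2^{-k},2^{-k+1}],\qquad g(x)=-\Big(x-\int_0^1\hat u_t\,dW_t\Big)^2.
\]
With $f=0$ the reward is $-\E\int_0^1(u_t-\hat u_t)^2dt$. On the $k$-th interval $\hat u_t$ is centred and independent of $\Gg_{t-\delta_k}$. Hence $v(0)-v_{\delta_k}(0)\ge2^{-k}$, however small $\delta_k$ is.

We do not know whether the logarithm or the $\varepsilon$ in Theorem \ref{thm:main} can be removed. Nor have we shown that $(v-v_\delta)/\delta$ converges when the volatility is controlled.

\section{Application to default risk}\label{sec:default}

We add trading costs to the credit market of \cite[Section 6]{Sj}. Let $H^1,\dots,H^n$ be doubly stochastic Poisson processes without common jumps, with bounded $\GG$-intensities $\lambda^z$. The compensated processes $\tilde H^z$ form a martingale random field on $\Zz=\{1,\dots,n\}$. Let $\FF=\GG$, with $\Gg_0$ trivial.

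Asset $z$ defaults at the first jump time $\tau_z$ of $H^z$. The gain per unit invested is
\[
dS^z_t=\ind_{\{t\le\tau_z\}}\big(\rho^z_t\,dt-d\tilde H^z_t\big),
\]
where $\rho^z$ is bounded and predictable. No other regularity of $\lambda$ or $\rho$ is assumed. The investor changes the position $\pi$ at the rate $u$ and has wealth $R$:
\[
d\pi_t=u_t\,dt,\qquad dR_t=\pi_t\cdot dS_t,\qquad J(u)=\E\Big[U(R_T)-\frac c2\int_0^T|u_t|^2dt\Big].
\]
Here $c>0$, and the utility $U$ is concave with a bounded Lipschitz derivative. We take $\UU=[-k,k]^n$, with $k$ so large that
\begin{equation}\label{eq:k}
ck\ge\sup|U'|\,\big(1+T\sup(|\rho^z_t|+\lambda^z_t)\big).
\end{equation}

\begin{proposition}
In this market there is a unique optimal trading rate. Let $\hat R_T$ be its terminal wealth. Then
\[
\lim_{\delta\to0}\frac{v-v_\delta}{\delta}=\frac1{2c}\sum_{z=1}^n\operatorname{Var}(\Xi^z),
\]
where
\[
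\Xi^z=\int_0^{\tau_z\wedge T}\Big(\rho_t^z\,\E[U'(\hat R_T)\mid\Gg_t]-\lambda^z_t\,\Dd_{t,z}U'(\hat R_T)\Big)dt.
\]
\end{proposition}

\begin{proof}
The position stays in a bounded set. After cutting off the coefficients outside this set, Assumption \ref{ass:A} holds for the state $(\pi,R)$. The functional $J$ is continuous and strongly concave on a closed convex subset of $L_2(dt\times d\Prob)$. So it has a unique maximizer, and all maximizing sequences converge to it.

In \eqref{eq:adjoint}, the wealth component of $p$ is $\E[U'(\hat R_T)\mid\Gg_t]$, and that of $\kappa$ is $\Dd U'(\hat R_T)$. Therefore the $\pi^z$-component of $M$ is $\E[\Xi^z\mid\Gg_t]-\E\Xi^z$. By \eqref{eq:duality}, the $\pi^z$-component of $p$ is $\E[U'(\hat R_T)(S^z_T-S^z_t)\mid\Gg_t]$. By \eqref{eq:k}, this is at most $ck$ in absolute value. Since $\Xi^z$ is $\Gg_{T-}$-measurable, Corollary \ref{cor:examples}(i) gives the formula.
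\end{proof}

The integrand of $\Xi^z$ is the marginal benefit of holding asset $z$. Without trading costs, the maximum principle of \cite{Sj} sets this benefit to zero. With trading costs it need not vanish, and the variance of its accumulated value determines the price of a delay.

\end{document}
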